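# Curvature-Independent Rates with Nearly Linear Dependence on the Condition Number for Games on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Jordan, Lin, Oikonomou and Vlatakis-Gkaragkounis proved that Riemannian gradient descent solves a geodesically strongly monotone game with condition number $\kappa$ using $O(\kappa^2\log(1/\epsilon))$ gradients, whatever the curvature. They asked whether curvature independence is compatible with linear dependence on $\kappa$. We show that, in gradient complexity and up to one logarithm, it is. On every complete Riemannian manifold, a randomized method brings the gradient norm of its last iterate below $\epsilon$ with $O(\kappa\log\kappa\log(1/\epsilon))$ gradients. The curvature may have either sign and need not be bounded, and the game need not be zero-sum. With stochastic gradients, the method reduces the noise term of the sample complexity from $O(\kappa^6\sigma^2/\epsilon^2)$ to $O(\kappa^2\log^2\kappa\cdot\sigma^2/\epsilon^2)$. We also give a deterministic extragradient method with complexity $O(\kappa^{4/3}\log(1/\epsilon))$. The main tool is a rigidity inequality for pairs of monotone vector fields, which replaces comparison geometry.

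## 1 Introduction

Games whose strategies are covariance matrices, subspaces or rotations are naturally posed on Riemannian manifolds. The basic tractable class consists of games whose joint gradient field $F$ is $\mu$-strongly monotone and $L$-Lipschitz along geodesics. Write $\kappa=L/\mu$; the same letter denotes the reciprocal in [3]. In Euclidean space, gradient descent needs $O(\kappa^2\log(1/\epsilon))$ gradients and extragradient [10] needs $O(\kappa\log(1/\epsilon))$. Cai et al. [3] showed that the first bound holds on manifolds with no geometric penalty, and left the second as an open problem. There are two obstacles.

1. **Distance Distortion.** Extragradient evaluates $F$ at one point and uses the value at another. The resulting errors are usually controlled by comparison theorems, which bring curvature bounds into the rate.

2. **Instability of Implicit Steps.** Extragradient approximates a proximal step [13]. Under positive curvature the squared distance need not be convex, and proximal steps can be expansive or non-unique [1]. Without a curvature bound, it is unclear how to approximate such a step accurately with few gradients.

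### 1.1 Our Contributions

We count evaluations of $F$. As in the usual oracle model for manifolds [6], the algorithm knows the manifold, and computations that do not involve $F$ are free.

> **Main Contribution:** On every complete Riemannian manifold, a strongly monotone game can be solved in the last iterate with $O(\kappa\log\kappa\log(1/\epsilon))$ gradient queries by a randomized method. The implied constant is absolute (Theorem 1).

At high accuracy this is within a factor $O(\log\kappa)$ of optimal, even among randomized methods in flat space (Proposition 1). Theorem 1 also improves the stochastic bound of [3] by a factor $\kappa^4/\log^2\kappa$.

Between queries, this method solves a convex feasibility problem over vector fields, so the result is not a running-time bound. Theorem 2 gives a deterministic method whose only subproblem is finite-dimensional and whose complexity is $O(\kappa^{4/3}\log(1/\epsilon))$. Neither theorem needs the uniqueness of minimizing geodesics assumed in [3].

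**Organization.** Sections 2 and 3 fix notation and collect facts about monotone games. Section 4 contains the algorithms, the two central lemmas and the theorems. Section 5 lists open problems. Appendix A discusses limitations, and Appendices B and C contain the remaining proofs.

### 1.2 Related work on games on Riemannian manifolds

Rates linear in $\kappa$ are known when geometric factors are allowed. This holds for corrected extragradient [9, 18], for Riemannian extragradient [8], and for multi-loop and proximal methods on Hadamard manifolds [11, 12]; see the comparison in [14, Table 2].

The closest such result is due to Roux, Martínez-Rubio and Pokutta [14]. They use $\widetilde O(\kappa)$ gradients, with a lower curvature bound entering only through logarithms. Like ours, their method has subproblems that may be computationally hard. Their result concerns two-player zero-sum games on manifolds of nonpositive curvature. For general games with unrestricted curvature, we know of no earlier improvement on the exponent $2$ of [3].

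Several of our ingredients are classical or borrowed. The use of $\|F\|^2$ as a curvature-free potential and the geometrically growing batches come from [3]. Contraction of monotone flows is standard [2, 15]. Lemma 4 is an instance of the convex theorem of the alternative [7]. Theorem 2 uses the view of extragradient as an approximate implicit step [13], a norm-decrease computation as in [4, 8], and a step-size balance like the one that gives $\kappa^{3/2}$ in normed spaces [2, Theorem 11].

## 2 Preliminaries & Notation

Manifolds are smooth, connected, finite-dimensional, complete and without boundary. We write $d$ for the distance and $\nabla$ for the Levi-Civita connection. By the Hopf–Rinow theorem, closed balls are compact, $\mathrm{Exp}_y$ is defined on all of $T_y\mathcal M$, and every $y'$ equals $\mathrm{Exp}_y(v)$ for some $v$ with $\|v\|=d(y,y')$.

For $v\in T_y\mathcal M$, let $\Gamma_v:T_y\mathcal M\to T_{\mathrm{Exp}_y(v)}\mathcal M$ be parallel transport along $t\mapsto\mathrm{Exp}_y(tv)$, $t\in[0,1]$. It is an isometry and depends continuously on $v$.

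## 3 Geodesically Monotone Riemannian Games

Player $i\in\{1,\dots,N\}$ chooses $y_i\in\mathcal M_i$ and has a continuously differentiable loss $l_i$ on $\mathcal M=\prod_i\mathcal M_i$. The gradient field of the game is $F(y)=(\operatorname{grad}_{y_i}l_i(y))_i$. The lemmas of this section are standard; Appendix B proves them at the regularity we need.

**Definition 1 (Strongly Monotone Fields).** For $0<\mu\le L$, let $\mathcal K=\mathcal K(\mu,L)$ be the set of vector fields $G$ such that, for all $y\in\mathcal M$ and $v\in T_y\mathcal M$,

$$\|G(\mathrm{Exp}_y v)-\Gamma_vG(y)\|\le L\|v\|,\qquad \langle G(\mathrm{Exp}_y v)-\Gamma_vG(y),\Gamma_vv\rangle\ge\mu\|v\|^2.\tag{1}$$

By subdividing geodesics, it suffices to check (1) along minimizing ones. So $F\in\mathcal K$ is exactly the pair of inequalities used in the proof of [3, Lemma 5].

The set $\mathcal K$ is convex and closed under pointwise limits. For $G,G'\in\mathcal K$, the function $\|G\|$ is $L$-Lipschitz and $\|G-G'\|$ is $2L$-Lipschitz.

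**Lemma 1.** *For $G\in\mathcal K$, the equation $\dot y=-G(y)$ has a flow $\phi^G_t$ defined for all $t\ge0$, and:*

*(a) $d(\phi^G_t y,\phi^G_t y')\le e^{-\mu t}d(y,y')$.*

*(b) $\|G(\phi_t^G y)\|\le e^{-\mu t}\|G(y)\|$, and hence $d(y,\phi^G_ty)\le t\|G(y)\|$.*

*(c) Every $C^1$ curve $c$ satisfies $d(c(t),\phi^G_t c(0))\le\int_0^t\|\dot c(s)+G(c(s))\|\,ds$.*

**Lemma 2.** *For $G\in\mathcal K(\mu,L)$ and $0<\delta<\mu$, there is a smooth $G^\delta\in\mathcal K(\mu-\delta,L+\delta)$ with $\sup\|G^\delta-G\|\le\delta$.*

### 3.1 Measuring proximity to equilibrium

The gradient norm controls both the distance to equilibrium and the players' incentives to deviate.

**Lemma 3 (cf. [3, Lemmas 3, 4 and 6]).** *If $F\in\mathcal K$, then $F$ has a unique zero $y^*$, which is the unique Nash equilibrium. For all $y\in\mathcal M$ and $D>0$,*

$$d(y,y^*)\le\frac{\|F(y)\|}{\mu},\qquad \sum_{i}\Big(l_i(y)-\min_{d(y_i',y_i)\le D}l_i(y_i',y_{-i})\Big)\le\sqrt N D\,\|F(y)\|.$$

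## 4 Curvature-Independent Convergence Rates Beyond Gradient Descent

**Assumption 1.**

- The manifold $\mathcal M$ is complete, $F\in\mathcal K(\mu,L)$, and $\mu,L$ are known.
- Conditionally on the past, a query at $y$ returns a vector with mean $F(y)$ and mean squared error at most $\sigma^2$.
- $A\ge\|F(y_0)\|$ for the initial profile $y_0$. When $\sigma>0$, the values $A$ and $\sigma$ are known. If $B\ge d(y_0,y^*)$, one may take $A=LB$.

Throughout, set

$$h=\frac1{64L},\qquad\theta=e^{-\mu h}=e^{-1/(64\kappa)},\qquad n=1+\lceil\log_{49}\kappa\rceil .$$

Each round starts from a profile $x$ and aims to multiply $\|F\|^2$ by $\theta$. Suppose we hold an estimate $b$ of $F(z)$. For $G\in\mathcal K$ and $v\in T_z\mathcal M$, define

$$U(G,v)=2\langle G(\mathrm{Exp}_zv),\Gamma_vb\rangle-\|b\|^2+2L^2\|v\|^2-\theta\|G(x)\|^2-2\|G(z)-b\|^2 .$$

This function is concave in $G$. With $y=\mathrm{Exp}_zv$, its first two terms equal $\|G(y)\|^2-\|G(y)-\Gamma_vb\|^2$. Since $\|G(y)-\Gamma_vb\|^2\le2L^2\|v\|^2+2\|G(z)-b\|^2$, we have

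$$U(G,v)\ge\|G(y)\|^2-\theta\|G(x)\|^2-4\|G(z)-b\|^2,\tag{2}$$

$$U(G,v)\le\|G(y)\|^2-\theta\|G(x)\|^2+2L^2\|v\|^2-2\|G(z)-b\|^2.\tag{3}$$

**Definition 2 (Witnesses and Certificates).** A *witness* for $(x,z,b)$ is a field $G\in\mathcal K$ with $U(G,v)\ge0$ for all $v$. A *certificate* is a finitely supported distribution $\nu$ on $T_z\mathcal M$ with $\mathbb E_{v\sim\nu}U(G,v)\le0$ for all $G\in\mathcal K$.

Neither notion involves the unknown field $F$. By (2), a certificate is a random move that makes progress for every field compatible with $b$. By (3), a witness is a field for which little progress is available near $z$.

**Lemma 4.** *If $(x,z,b)$ has no witness, then it has a certificate.*

The algorithm uses each witness to choose its next query, until no witness remains.

---

**Algorithm 1: Witness Descent**

**Require:** initial profile $y_0$, number of rounds $K$, batch sizes $m_k$.

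**for** $k=0,\dots,K-1$ **do**

1. Set $x=z_0=y_k$.
2. For $j=0,\dots,n-1$:
   - Let $b_j$ be the average of $m_k$ queries at $z_j$.
   - If $(x,z_j,b_j)$ has a witness $G_j$, set $z_{j+1}=\phi^{G_j}_h(x)$.
   - Otherwise, draw $v$ from a certificate, set $y_{k+1}=\mathrm{Exp}_{z_j}(v)$, and end the round.
3. If all $n$ stages had witnesses, set $y_{k+1}=x$.

**return** $y_K$.

---

We fix one witness or certificate for each triple. When $\sigma>0$, we also round $b_j$ to a fixed lattice in $T_{z_j}\mathcal M$, with error at most $\sigma/\sqrt{m_k}$. The algorithm then has only countably many reachable states, so no measurability question arises.

We must show that the points $z_j$ converge quickly. Consecutive witnesses are only known to be close to each other near the *end* of a trajectory, whereas the next query depends on their difference along the *whole* trajectory. The following lemma bridges this gap: if two monotone fields differ along a trajectory but nearly agree at its end, then one of them has a reduced norm somewhere near that end.

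**Lemma 5 (Rigidity).** *Let $G_0,G_1\in\mathcal K$, $W=G_1-G_0$, $x\in\mathcal M$ and $\gamma_i(t)=\phi^{G_i}_t(x)$. Put*

$$\omega=\Big(\frac1h\int_0^h\|W(\gamma_0(t))\|^2dt\Big)^{1/2}.$$

*Let $\mathcal B$ be the closed ball of radius $h\omega$ about $\gamma_0(h)$, and put*

$$\beta=\max_{y\in\mathcal B}\|W(y)\|,\qquad\Delta=\max_{i\in\{0,1\}}\max_{y\in\mathcal B}\big(\|G_i(x)\|^2-\|G_i(y)\|^2\big)\ge0 .$$

*Then $\gamma_1(h)\in\mathcal B$ and $\omega^2\le6\Delta+4\beta^2$.*

*Proof.* The inclusion is Lemma 1(c). We first prove the inequality for smooth fields, assuming only $\eta:=Lh\le1/50$.

**Step 1: interpolation.** For $\lambda\in[0,1]$, let $G_\lambda=G_0+\lambda W\in\mathcal K$ and

$$\gamma_\lambda(t)=\phi_t^{G_\lambda}(x),\qquad V=G_\lambda(\gamma_\lambda(t))=-\partial_t\gamma_\lambda(t),\qquad J=\partial_\lambda\gamma_\lambda(t).$$

Lemma 1(c) gives $d(\gamma_\lambda(t),\gamma_0(t))\le h\omega$ for $t\le h$. In particular, $\gamma_\lambda(h)\in\mathcal B$. Since $\|W\|$ is $2L$-Lipschitz,

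$$(1-2\eta)\omega\le\Big(\frac1h\int_0^h\|W(\gamma_\lambda(t))\|^2dt\Big)^{1/2}\le(1+2\eta)\omega=:\omega_+ .\tag{4}$$

The connection is torsion-free, so the covariant derivatives along this surface satisfy

$$D_\lambda V=-D_tJ=\nabla_JG_\lambda+W.\tag{5}$$

Monotonicity gives $\frac12\partial_t\|J\|^2\le\|W\|\|J\|$. As $J=0$ at $t=0$, (4) yields $\|J\|\le h\omega_+$.

**Step 2: an identity without curvature terms.** Let $S_\lambda(u,u')=\frac12(\langle\nabla_uG_\lambda,u'\rangle+\langle\nabla_{u'}G_\lambda,u\rangle)$. Then $S_\lambda=(1-\lambda)S_0+\lambda S_1$ and $0\le S_\lambda(u,u)\le L\|u\|^2$. By (5),

$$\begin{aligned}\partial_\lambda\langle W,V\rangle&=\langle\nabla_JW,V\rangle+\langle W,\nabla_JG_\lambda\rangle+\|W\|^2,\\ -\partial_t\langle W,J\rangle&=\langle\nabla_VW,J\rangle+\langle W,\nabla_JG_\lambda\rangle+\|W\|^2 .\end{aligned}$$

Adding these gives

$$2\|W\|^2=\partial_\lambda\langle W,V\rangle-\partial_t\langle W,J\rangle-2\langle W,\nabla_JG_\lambda\rangle-2(S_1-S_0)(V,J).\tag{6}$$

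Average (6) over $(\lambda,t)\in[0,1]\times[0,h]$. By (4), the left side is at least $2(1-2\eta)^2\omega^2$. Call the four averages on the right, with their signs, $T_1,\dots,T_4$.

**Step 3: the first three terms.** By polarization, $T_1$ is the time average of

$$\begin{aligned}\langle W,G_1\rangle(\gamma_1)-\langle W,G_0\rangle(\gamma_0)={}&\tfrac12\big(\|W(\gamma_0)\|^2+\|W(\gamma_1)\|^2\big)\\&+\tfrac12\sum_{i=0}^1\big(\|G_i(\gamma_i)\|^2-\|G_i(\gamma_{1-i})\|^2\big).\end{aligned}$$

Let $p_i=\phi^{G_i}_{h-t}(\gamma_{1-i}(t))$. Lemma 1(a) gives $d(p_0,\gamma_0(h))\le d(\gamma_1(t),\gamma_0(t))\le h\omega$. Lemma 1(c), applied to $\gamma_0$ on $[t,h]$, gives $d(p_1,\gamma_0(h))\le h\omega$. So both points lie in $\mathcal B$, and Lemma 1(b) implies

$$\|G_i(\gamma_i(t))\|^2-\|G_i(\gamma_{1-i}(t))\|^2\le\|G_i(x)\|^2-\|G_i(p_i)\|^2\le\Delta .$$

Hence $T_1\le\omega_+^2+\Delta$. The bound on $\|J\|$ and (4) give

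$$T_2=-\frac1h\int_0^1\langle W,J\rangle\big|_{t=h}\,d\lambda\le\beta\omega_+,\qquad T_3\le2\eta\omega_+^2 .$$

**Step 4: the last term.** At every point,

$$\|G_\lambda\|^2=(1-\lambda)\|G_0\|^2+\lambda\|G_1\|^2-\lambda(1-\lambda)\|W\|^2 .$$

Since $\partial_t\|V\|^2=-2S_\lambda(V,V)$ and $\gamma_\lambda(h)\in\mathcal B$, it follows that

$$2\int_0^hS_\lambda(V,V)\,dt=\|G_\lambda(x)\|^2-\|G_\lambda(\gamma_\lambda(h))\|^2\le\Delta+\beta^2/4=:\Delta' .$$

Apply Cauchy–Schwarz to each of the positive semidefinite forms $S_0,S_1$, and then in $\mathbb R^2$:

$$|(S_1-S_0)(V,J)|\le\sqrt L\,\|J\|\Big(\sqrt{S_0(V,V)}+\sqrt{S_1(V,V)}\Big)\le\sqrt L\,h\omega_+\sqrt{\frac{S_\lambda(V,V)}{\lambda(1-\lambda)}} .$$

Jensen's inequality in $t$ and $\int_0^1(\lambda(1-\lambda))^{-1/2}d\lambda=\pi$ now give $T_4\le\pi\omega_+\sqrt{2\eta\Delta'}$.

**Step 5: conclusion.** For $\eta\le1/50$ we have $2(1-2\eta)^2-(1+2\eta)^3\ge0.718$. Collecting the bounds and using Young's inequality,

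$$\begin{aligned}0.718\,\omega^2&\le\Delta+1.04\,\beta\omega+0.654\,\omega\sqrt{\Delta'}\\&\le\Delta+(0.25\,\omega^2+1.082\,\beta^2)+(0.15\,\omega^2+0.713\,\Delta').\end{aligned}$$

Thus $0.318\,\omega^2\le1.713\,\Delta+1.261\,\beta^2$, which implies the claim.

For general fields, apply the smooth case to the fields $G_i^\delta$ of Lemma 2. This is allowed for small $\delta$, because then $(L+\delta)h\le1/50$. By Lemma 1(c), the trajectories converge uniformly as $\delta\to0$, so $\omega^\delta\to\omega$. The centers and radii of the balls converge, so $\limsup\beta^\delta\le\beta$ and $\limsup\Delta^\delta\le\Delta$. The inequality passes to the limit. ■

We can now prove the descent inequality.

**Lemma 6 (Descent).** *Let $\xi=\max_j\|b_j-F(z_j)\|$ over the stages executed in round $k$. Conditionally on the past and on all estimates of that round,*

$$\mathbb E\|F(y_{k+1})\|^2\le\theta\|F(y_k)\|^2+4\xi^2 .$$

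*Proof.* If the round ends with a certificate, the claim follows from (2) with $G=F$. So suppose that all $n$ stages have witnesses. Put $a=\|F(x)\|$ and $R_j=L\,d(z_j,z_{j+1})$.

**Step 1: properties of a witness.** Taking $\|v\|=d(y,z_j)$ in (3), we get for all $y$

$$\theta\|G_j(x)\|^2+2\|G_j(z_j)-b_j\|^2\le\|G_j(y)\|^2+2L^2d(y,z_j)^2.\tag{7}$$

Take $y=z_{j+1}$, where $\|G_j(y)\|\le\theta\|G_j(x)\|$ by Lemma 1(b). Then

$$\theta(1-\theta)\|G_j(x)\|^2+2\|G_j(z_j)-b_j\|^2\le2R_j^2 .$$

We have $\theta\ge63/64$ and $1-\theta\ge\theta/(64\kappa)$. Therefore

$$\|G_j(z_j)-b_j\|\le R_j,\qquad\|G_j(x)\|\le12\sqrt\kappa\,R_j,\tag{8}$$

and $(1-\theta)\|G_j(x)\|^2\le2.1R_j^2$. Substituting the last bound into (7) gives, for all $y$,

$$\|G_j(x)\|^2-\|G_j(y)\|^2\le2.1R_j^2+2L^2d(y,z_j)^2.\tag{9}$$

**Step 2: the queries converge.** For $j\le n-2$, apply Lemma 5 to the pair $(G_j,G_{j+1})$. The ball $\mathcal B$ is centered at $z_{j+1}$. Put $P=Lh\omega=\omega/64$ and $X=R_j+P$. Since $z_{j+2}\in\mathcal B$, we have $R_{j+1}\le P$. Applying (9) to both fields gives $\Delta\le4.1X^2$.

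By (8) and the $2L$-Lipschitz property of $\|G_j-F\|$,

$$\|(G_j-F)(z_{j+1})\|\le3R_j+\xi,\qquad\|(G_{j+1}-F)(z_{j+1})\|\le P+\xi .$$

Moving from $z_{j+1}$ to another point of $\mathcal B$ increases $\|G_{j+1}-G_j\|$ by at most $2P$. Hence $\beta\le3X+2\xi$. Lemma 5 now yields

$$64P=\omega\le\sqrt{24.6X^2+(6X+4\xi)^2}\le8X+4\xi ,$$

so $R_{j+1}\le P\le R_j/7+\xi/14$.

Since $z_0=x$, Lemma 1(b) and (8) give $64R_0\le\|G_0(x)\|\le a+\xi+R_0$. By induction,

$$R_j\le7^{-j}\frac a{63}+\frac\xi{12}\qquad(0\le j\le n-1).\tag{10}$$

**Step 3: the gradient is already at the noise level.** Let $j=n-1$. By (8) and Lemma 1(b),

$$\|F(z_j)\|\le\|G_j(z_j)\|+R_j+\xi\le\|G_j(z_{j+1})\|+2R_j+\xi\le\|G_j(x)\|+2R_j+\xi .$$

Also $L\,d(x,z_j)\le\|G_j(x)\|/64+R_j$. Using (8), (10) and $7^{n-1}\ge\sqrt\kappa$,

$$a\le\|F(z_j)\|+L\,d(x,z_j)\le16\sqrt\kappa\,R_j+\xi\le\frac{16}{63}a+\frac73\sqrt\kappa\,\xi .$$

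Thus $a\le4\sqrt\kappa\,\xi$. Since $y_{k+1}=x$ and $1-\theta\le1/(64\kappa)$, we conclude that $\|F(y_{k+1})\|^2=a^2\le\theta a^2+\xi^2/4$. ■

Iterating Lemma 6 gives the main result.

**Theorem 1.** *Let Assumption 1 hold and let $0<\epsilon\le A/2$. Algorithm 1 has the following guarantees.*

- *With exact gradients ($\sigma=0$ and $m_k=1$), for every $K$,*
$$\mathbb E\|F(y_K)\|^2\le e^{-K/(64\kappa)}\|F(y_0)\|^2 .$$
*In particular, $\mathbb E\|F(y_K)\|^2\le\epsilon^2$ for $K=\lceil128\kappa\log(A/\epsilon)\rceil$. The number of queries is always at most*
$$nK=O\big(\kappa\log(2\kappa)\log(A/\epsilon)\big).$$

- *With stochastic gradients ($\sigma>0$), take $K=\lceil256\kappa\log(A/\epsilon)\rceil$ and $m_k=\lceil2100\,n\kappa\sigma^2\theta^{-k/2}/A^2\rceil$. Then $\mathbb E\|F(y_K)\|^2\le\epsilon^2$. The number of queries is always at most*
$$O\Big(\kappa\log(2\kappa)\log\frac A\epsilon+\frac{\kappa^2\log^2(2\kappa)\,\sigma^2}{\epsilon^2}\Big).$$

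*All implied constants are absolute.*

Lemma 3 converts these into bounds on the distance to equilibrium and on the total gap. With exact gradients, Markov's inequality shows that $\lceil64\kappa\log(1/\delta)\rceil$ further rounds give $\|F(y_K)\|\le\epsilon$ with probability at least $1-\delta$.

**A deterministic method.** The exponent $2$ can also be improved without randomness or optimization over vector fields. Let $\tau=1/(2L\kappa^{1/3})$. Given $x=y_k$, query $F(x)$, set $z=\mathrm{Exp}_x(-\tau F(x))$, and query $F(z)$. Then solve

$$\min_{u\in T_x\mathcal M,\ w\in T_z\mathcal M}\ \Phi(u,w):=\|\Gamma_{-\tau u}u-\Gamma_wF(z)\|+L\|w\|\quad\text{subject to}\quad\mathrm{Exp}_x(-\tau u)=\mathrm{Exp}_z(w),\tag{11}$$

and set $y_{k+1}=\mathrm{Exp}_x(-\tau u)$. In Euclidean space the solution is $u=F(z)$, which is the extragradient step.

**Theorem 2.** *Under Assumption 1 with $\sigma=0$, problem (11) has a solution, and*

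$$\|F(y_{k+1})\|^2\le\Big(1-\frac1{4\kappa^{4/3}}\Big)\|F(y_k)\|^2 .$$

*Hence $\|F(y_K)\|\le\epsilon$ after $K=\lceil8\kappa^{4/3}\log(A/\epsilon)\rceil$ iterations of two queries each.*

**Comparison with earlier rates.** The table omits the factor $\log(A/\epsilon)$.

| Method | Games | Geometry | Gradient queries |
|---|---|---|---|
| Corrected extragradient [9] | zero-sum | bounded curvature and diameter | $\kappa$ times a geometric factor |
| Implicit optimism [14] | zero-sum | Hadamard, curvature bounded below | $\widetilde O(\kappa)$, curvature in logarithms |
| Gradient descent [3] | general | complete, unique minimizing geodesics | $O(\kappa^2)$ |
| Theorem 2 (deterministic) | general | complete | $O(\kappa^{4/3})$ |
| Theorem 1 (randomized) | general | complete | $O(\kappa\log(2\kappa))$ |

A lower bound of order $\kappa\log(1/\epsilon)$ is known in Euclidean space [17]. Since Algorithm 1 is randomized and its queries are unrestricted, we record a version for that model. The proof uses the standard device of a random high-dimensional rotation (see, e.g., [16]), and we claim no novelty for the statement.

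**Proposition 1.** *Fix $\kappa>1$ and $T$. For all sufficiently large $N$ and every randomized algorithm making $T$ exact queries, there is a game on $\mathbb R^N$ with $F\in\mathcal K$ and $\|F(0)\|=1$ on which the output $\hat y$ satisfies*

$$\mathbb E\|F(\hat y)\|\ge\frac1{2\kappa}\exp\Big(-\frac{2(T+2)}{\kappa-1}\Big).$$

For $\kappa\ge2$ and $\epsilon/A\le(2\kappa)^{-5}$, the exact-gradient bound of Theorem 1 is therefore optimal up to the factor $\log(2\kappa)$.

## 5 Conclusions

At high accuracy, arbitrary curvature increases the worst-case randomized gradient complexity of strongly monotone games by at most a factor $O(\log\kappa)$. The reason is that the admissible fields form a convex set, and interpolating between two of them produces the identity (6), in which curvature does not appear.

We do not know whether the logarithm can be removed, or whether a deterministic method can attain a nearly linear rate. It also remains open whether the factor $\kappa^2$ in the noise term is needed on general manifolds. For Euclidean min-max problems it is not [5].

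## A Limitations

Our bounds count gradient queries. Finding a witness is an infinite-dimensional convex feasibility problem, and (11) may be nonconvex. We give no running-time bound for either. The parameters of both methods are independent of curvature, but their subproblems use more information about the metric than gradient descent does. Both methods are also centralized, whereas the players can run gradient descent separately.

## B Missing Details of Section 3

**Proof of Lemma 1:** In a chart, parallel transport along a short geodesic differs from the identity by at most a locally bounded multiple of its length. So (1) makes $G$ locally Lipschitz in charts, and the equation has unique local solutions.

Let $y(t)$ be a solution, let $c$ be a $C^1$ curve, and put $\rho(t)=d(y(t),c(t))$. If $\rho(t)>0$, take a minimizing geodesic from $y(t)$ to $c(t)$, with unit tangents $u_0,u_1$ at its ends. The first variation of length and (1) bound the upper right derivative:

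$$D^+\rho\le\langle\dot c,u_1\rangle+\langle G(y),u_0\rangle\le\|\dot c+G(c)\|-\mu\rho .$$

The final bound also holds when $\rho(t)=0$, as one sees in normal coordinates. Integrating gives (a) and (c) on the interval of existence.

Apply (a) to $y$ and $\phi^G_sy$, divide by $s$, and let $s\downarrow0$. This gives (b). Solutions therefore have bounded speed, and by completeness they exist for all $t\ge0$. ■

**Proof of Lemma 2:** By Rademacher's theorem and (1), almost everywhere

$$\|\nabla_vG\|\le L\|v\|,\qquad\langle\nabla_vG,v\rangle\ge\mu\|v\|^2\qquad\text{for all }v.\tag{B.1}$$

In a chart, $\nabla G$ is the Jacobian of $G$ plus a continuous Christoffel term. So the covariant derivative of a mollification of $G$ differs from the mollification of $\nabla G$ by $o(1)$, uniformly on compact sets. The conditions (B.1) are convex in $\nabla G$, and the metric is continuous. Hence sufficiently fine mollifications satisfy (B.1), with arbitrarily small loss in the constants, on any compact subset of the chart.

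Take a locally finite smooth partition of unity $(\chi_i)_{i\ge1}$ with compact supports inside charts. Choose mollifications $G_i$ that, on $\operatorname{supp}\chi_i$, satisfy (B.1) with constants $L+\delta/2$ and $\mu-\delta/2$, and also satisfy

$$\|G_i-G\|\le\frac{\delta\,2^{-i-1}}{1+\sup\|d\chi_i\|}.$$

Put $G^\delta=\sum_i\chi_iG_i$, so that $\|G^\delta-G\|\le\delta$. Since $\sum_id\chi_i=0$,

$$\nabla G^\delta=\sum_i\chi_i\nabla G_i+\sum_id\chi_i\otimes(G_i-G).$$

The last sum has operator norm at most $\delta/2$. So $G^\delta$ satisfies (B.1) everywhere with constants $L+\delta$ and $\mu-\delta$. Integrating along geodesics gives (1). ■

**Proof of Lemma 3:** The map $\phi^F_1$ is a contraction of a complete metric space, so it has a unique fixed point $y^*$. Every $\phi_t^F$ commutes with $\phi_1^F$ and therefore fixes $y^*$. Thus $F(y^*)=0$. Applying (1) along a minimizing geodesic from $y^*$ to $y$ gives $\mu\,d(y,y^*)\le\|F(y)\|$, which also shows that the zero is unique.

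Applying (1) to geodesics that move only player $i$ shows that $l_i(\cdot,y_{-i})$ is convex along geodesics. Hence

$$l_i(y)-l_i(y_i',y_{-i})\le\|\operatorname{grad}_{y_i}l_i(y)\|\,d(y_i,y_i').$$

Summing and using Cauchy–Schwarz gives the gap bound, so $y^*$ is an equilibrium. Conversely, first-order optimality forces $F$ to vanish at any equilibrium. ■

## C Missing Details of Section 4

**Proof of Lemma 4:** Give $\mathcal K$ the topology of pointwise convergence. Each set $C_v=\{G\in\mathcal K:U(G,v)\ge0\}$ is closed.

For $G\in C_0$ we have $2\|G(z)-b\|^2\le2\langle G(z),b\rangle-\|b\|^2$, which bounds $\|G(z)\|$ in terms of $\|b\|$. The Lipschitz property then bounds $\|G(y)\|$ at each $y$. So $C_0$ is a closed subset of a product of compact balls, and it is compact by Tychonoff's theorem.

If there is no witness, then $\bigcap_vC_v=\emptyset$. By compactness, there are $v_1,\dots,v_m$ with $\min_iU(G,v_i)<0$ for every $G\in\mathcal K$. Consider

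$$Z=\{s\in\mathbb R^m:\text{ some }G\in\mathcal K\text{ has }s_i\le U(G,v_i)\text{ for all }i\}.$$

This set is nonempty and is disjoint from the nonnegative orthant. It is convex because $U$ is concave in $G$. Separating it from the orthant gives a nonzero $p\ge0$ with $\langle p,s\rangle\le0$ on $Z$. After normalizing $p$ to sum to one, the distribution with mass $p_i$ at $v_i$ is a certificate. ■

**Proof of Theorem 1:** With exact gradients, $\xi=0$ in Lemma 6 and each round makes at most $n$ queries. The first claim follows by induction.

Now let $\sigma>0$. Whether stage $j$ is executed is decided before its samples are drawn. Including the rounding, each executed stage has conditional mean squared error at most $4\sigma^2/m_k$. Bounding the maximum by the sum gives $\mathbb E\xi^2\le4n\sigma^2/m_k$. With $E_k=\mathbb E\|F(y_k)\|^2$, Lemma 6 yields

$$E_{k+1}\le\theta E_k+\frac{16n\sigma^2}{m_k}\le\theta E_k+\frac{\theta^{k/2}A^2}{131\kappa}.$$

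We have $\theta^{1/2}-\theta\ge\theta/(128\kappa)\ge1/(131\kappa)$. By induction $E_k\le\theta^{k/2}A^2$, and so $E_K\le\epsilon^2$.

Finally, $\theta^{-(K-1)/2}\le A^2/\epsilon^2$ and $(1-\theta^{1/2})^{-1}\le1+128\kappa\le129\kappa$. The number of queries is therefore at most

$$n\sum_{k<K}m_k\le nK+2100\cdot129\,\frac{n^2\kappa^2\sigma^2}{\epsilon^2}.\qquad■$$

**Proof of Theorem 2:** Put $a=\|F(x)\|$ and $\eta=L\tau\le1/2$. For $u\in T_x\mathcal M$, write $y(u)=\mathrm{Exp}_x(-\tau u)$ and $V(u)=\Gamma_{-\tau u}u$. Monotonicity gives

$$\langle F(y(u)),V(u)\rangle\le\langle F(x),u\rangle-\mu\tau\|u\|^2.\tag{C.1}$$

We first bound the value of (11). The continuous map $u\mapsto\Gamma_{-\tau u}^{-1}F(y(u))$ has norm at most $a+\eta\|u\|$, so it preserves the ball of radius $2a$. By Brouwer's theorem, there is $\bar u$ with $V(\bar u)=F(y(\bar u))$. By (C.1), $\|\bar u\|\le a$.

The geodesic $c(t)=\mathrm{Exp}_x(-t\bar u)$ has velocity $-F$ at time $\tau$. Hence $\|\dot c+F(c)\|\le L(\tau-t)a$ on $[0,\tau]$. For the geodesic $t\mapsto\mathrm{Exp}_x(-tF(x))$, the same quantity is at most $Lta$. By Lemma 1(c), both $y(\bar u)$ and $z$ lie within $L\tau^2a/2$ of $\phi^F_\tau(x)$. So $y(\bar u)=\mathrm{Exp}_z(\bar w)$ for some $\bar w$ with $\|\bar w\|\le L\tau^2a$, and (1) gives

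$$\Phi(\bar u,\bar w)\le2L\|\bar w\|\le2\eta^2a .$$

The feasible set of (11) is closed and nonempty, and $\Phi$ is continuous and coercive. Thus a minimizer $(u,w)$ exists. Put $y=y(u)$ and $V=V(u)$. Then

$$\|F(y)-V\|\le\|F(y)-\Gamma_wF(z)\|+\|\Gamma_wF(z)-V\|\le\Phi(u,w)\le2\eta^2a .$$

Combining this with (C.1),

$$\begin{aligned}\|F(y)\|^2&=2\langle F(y),V\rangle-\|u\|^2+\|F(y)-V\|^2\\&\le2a\|u\|-(1+2\mu\tau)\|u\|^2+4\eta^4a^2\le\Big(\frac1{1+2\mu\tau}+4\eta^4\Big)a^2 .\end{aligned}$$

Here $\mu\tau=\kappa^{-4/3}/2\le1/2$, so $(1+2\mu\tau)^{-1}\le1-\mu\tau$. Since $4\eta^4=\kappa^{-4/3}/4$, the claim follows. ■

**Proof of Proposition 1:** Let $c=(L+\mu)/2$ and $q=(\kappa-1)/(\kappa+1)$. Draw a Haar-distributed orthogonal $N\times N$ matrix $Q$, and put

$$F(y)=c(y-qQy)-e_1 .$$

Then $F\in\mathcal K$ and $\|F(0)\|=1$. Integrating $F_i$ in $y_i$ realizes $F$ as the gradient field of a game with $N$ scalar players.

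Let $t=T+2$. Apply Gram–Schmidt to $e_1$, the queries and the output, inserting a new vector whenever a dependence occurs. This gives orthonormal vectors $v_1=e_1,v_2,\dots,v_t$ whose span contains $\hat y$. Each $v_i$ is determined by the random seed and $Qv_1,\dots,Qv_{i-1}$. Conditionally on these, $Qv_i$ is uniform on the unit sphere of a subspace of dimension $N-i+1$. So the $t\times t$ matrix $C_{ji}=\langle v_j,Qv_i\rangle$ satisfies $\|C\|\le1$ and

$$\mathbb E\,C_{ji}^2\le\frac1{N-t}\qquad(j\le i).\tag{C.2}$$

Write $c\hat y=\sum_iu_iv_i$, $H=(I-C^\top C)^{1/2}$ and $r=(I-qC)u-e_1$. Splitting $F(\hat y)$ along the span and its complement gives

$$\|F(\hat y)\|^2=\|r\|^2+q^2\|Hu\|^2 .$$

Let $\psi(C)\ge0$ be the square root of the minimum of the right side over $u$. The quadratic part is uniformly positive definite, so $\psi$ is continuous on $\{\|C\|\le1\}$.

Suppose first that $C$ is strictly lower triangular. Then $C^t=0$, and $\langle e_1,C^me_1\rangle=0$ for $m\ge1$. Telescoping gives

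$$\sum_{k\ge0}\langle HC^kw,HC^kw'\rangle=\langle w,w'\rangle\qquad\text{for all }w,w'.\tag{C.3}$$

Put $p(s)=\sum_{k<t}s^kHC^ke_1$. Taking $w=e_1$ and $w'=C^me_1$ in (C.3) shows that $\langle p(q),p(1/q)\rangle=1$. By Cauchy–Schwarz, $\|p(1/q)\|\le q^{1-t}/\sqrt{1-q^2}$. Therefore $\|p(q)\|\ge q^{t-1}\sqrt{1-q^2}$.

For every $u$ we also have $Hu=p(q)+\sum_kq^kHC^kr$. So (C.3) and Cauchy–Schwarz give

$$\|p(q)\|\le\|Hu\|+\frac{\|r\|}{\sqrt{1-q^2}}\le\frac{(\|r\|^2+q^2\|Hu\|^2)^{1/2}}{q\sqrt{1-q^2}} .$$

It follows that $\psi(C)\ge q^t(1-q^2)\ge\kappa^{-1}e^{-2t/(\kappa-1)}$.

By compactness, continuity of $\psi$ and (C.2), for large $N$ the random matrix $C$ attains at least $3/4$ of this bound with probability at least $2/3$, uniformly over algorithms. This proves the claim on average over $Q$, and hence for some fixed $Q$. ■
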